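# Distributionally robust joint chance constrained optimal power flow with affine feedback: A conic approximation with a universal constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A power system with renewables needs its line, generator, ramping and storage limits to hold together over a whole planning horizon. When only the mean and covariance of the fluctuations are known, this requirement is a distributionally robust joint chance constraint. It is nonconvex once the feedback gains are optimized, and splitting the risk among the limits can lose a factor proportional to their number. We show that the loss can be held to an absolute constant.

We consider linear systems with additive uncertainty, such as multi-period DC optimal power flow. Policies are affine in all past measurements, and their gains are restricted only by causality and balance equations. For every $\epsilon<0.4$ we construct one semidefinite representable set of polynomial size. Each of its points yields a schedule and a policy with joint risk at most $\epsilon$, and every schedule and policy with joint risk at most $\epsilon/10$ arises in this way. The constant does not depend on the number of limits, the dimension of the uncertainty or the horizon. For $\epsilon\le0.05$, expected quadratic costs can be included at the price of a factor 20 in the covariance.

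The main tool is an inequality for triangular perturbations of positive semidefinite matrices. We also prove that for general linear systems the factor cannot be brought arbitrarily close to one in polynomial time, unless P = NP.

## Nomenclature

**Sets**

- $\mathcal P$ = distributions on $\mathbb R^n$ with mean zero and covariance $I$
- $\mathcal X$ = deterministic feasible region of the schedule
- $\mathcal K$ = causal gain matrices
- $\mathcal T$ = block lower triangular $n\times n$ matrices

**Parameters**

- $\boldsymbol\omega,\Sigma$ = fluctuations over the horizon and their covariance
- $\boldsymbol\xi$ = standardized fluctuations, divided into $L$ blocks
- $w_i,a_i,b_i(\cdot)$ = data of limit $i\in[m]=\{1,\dots,m\}$
- $D,F$ = data of the balance equations
- $f,C$ = nominal cost and weight matrix of the variance cost
- $\epsilon\in(0,1)$ = joint risk parameter
- $\Gamma=\min\{L,48/5\}$

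**Decision Variables**

- $x$ = schedule (nominal dispatch, reserves and other advance decisions)
- $K$ = feedback gain
- $Y,B,M$ = variables of the conic formulation

## 1 Introduction

Chance constrained optimal power flow (OPF) chooses a dispatch, together with a rule for responding to renewable fluctuations, so that overloads are unlikely [2]. Xie and Ahmed [22] studied this problem when only the first two moments are known. They showed that the two-sided constraint of a single line or generator is second order cone representable, and they asked whether the constraints of all lines and buses can be treated jointly. The question matters because small risks for thousands of separate limits say little about the risk to the system. This paper answers it up to a constant factor, for any number of periods.

Affine policies are the standard model of recourse in robust optimization [1], control [12] and multi-period power system operation [21]. Under moment ambiguity they are usually combined with individual chance constraints [8], or with a Bonferroni split of a joint constraint [16, 17, 18]. The split can be optimized in some separable cases [24]. Another approach bounds the worst-case conditional value-at-risk of the largest scaled violation [5, 26]. Zymler, Kuhn and Rustem [26] showed that this is essentially exact when the scaling factors are optimized. That problem has bilinear matrix inequalities and is treated by local search.

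Two difficulties remain in this literature. First, the known exact convex reformulations do not cover optimized feedback under mean and covariance information. They concern separable or other special structures [23, 24], or right-hand side uncertainty with mean-dispersion [13] or Wasserstein [19] ambiguity. For relative entropy ambiguity there is an exact mixed-integer formulation [4]. Second, to our knowledge no convex approximation has a guarantee independent of the size of the system. For arbitrary joint constraints no such guarantee can be achieved in polynomial time unless P = NP (Example 2), so the feedback structure must be used.

Our main result, Theorem 2, gives such a guarantee for affine policies with full memory and no side constraints on the gains. One conic set is safe at risk $\epsilon$ and captures every solution whose risk is below $\epsilon/(9.6+\epsilon)$. Theorem 3 turns this into bounds on the optimal cost. In the single-period model of [22] the threshold improves to $\epsilon/(2+\epsilon)$, with the objective and sign constraints unchanged (Corollary 1). Theorem 4 shows that, for general linear systems, some constant loss is unavoidable unless P = NP.

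The proof builds on three earlier ideas. Ellipsoids certify multivariate Chebyshev bounds [15, 20]. A causal change of variables allows an uncertainty set and a policy to be designed together [3, 25]. Finally, a trace identity bounds triangular truncation in the Schatten 4-norm; this is M. Riesz's argument for conjugate functions, in the operator form of Gohberg and Krein [11]. The first two ideas do not combine directly. Causality requires a triangular factor of the ellipsoid, and the Chebyshev bound is not convex in that factor. We replace the bound by a convex function of the *symmetric part* of the factor, and prove that the loss is independent of the dimension.

Section 2 states the model. Section 3 derives the conic formulation and its guarantee, Section 4 gives the hardness results, and Section 5 lists open questions.

## 2 Model Formulation

Let $\boldsymbol\omega$ stack the fluctuations of all renewable sources in all periods. It has mean zero and covariance $\Sigma$, with arbitrary correlations in space and time. Write $\boldsymbol\omega=H\boldsymbol\xi$, where $HH^\top=\Sigma$ and $H$ has full column rank $n$. The ambiguity set of [22] becomes

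$$
\mathcal P=\{\mathbb P:\ \mathbb E_{\mathbb P}[\boldsymbol\xi]=0,\ \mathbb E_{\mathbb P}[\boldsymbol\xi\boldsymbol\xi^\top]=I\}.
$$

In each period the operator takes linear measurements of $\boldsymbol\omega$, such as the total imbalance or the output of each wind farm, and retains all earlier ones. The measurements therefore span an increasing chain of subspaces. After an orthogonal change of coordinates we can write $\boldsymbol\xi=(\boldsymbol\xi_1,\dots,\boldsymbol\xi_L)$ in blocks, so that control $j$ observes exactly the first $\ell_j$ blocks. The last block may never be observed.

The controls are $\bar u+K\boldsymbol\xi$, where the nominal value $\bar u$ is part of the schedule $x$. Causality means that $K$ lies in the space $\mathcal K$ of matrices whose $j$th row vanishes outside the first $\ell_j$ blocks. We study the problem

$$
\begin{aligned}
v(\epsilon)=\inf_{x\in\mathcal X,\,K}\quad & f(x)+\|CK\|_F^2 && \text{(1a)}\\
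\text{s.t.}\quad & K\in\mathcal K,\quad DK=F, && \text{(1b)}\\
& \inf_{\mathbb P\in\mathcal P}\mathbb P\big[g_i(K)^\top\boldsymbol\xi\le b_i(x),\ \forall i\in[m]\big]\ge1-\epsilon, && \text{(1c)}
\end{aligned}
$$

where $g_i(K)=K^\top w_i+a_i$ and each $b_i$ is affine.

The expectation of a convex quadratic cost of the controls has the form (1a). Its second term, the *variance cost*, is absent when real-time costs are linear. Equation (1b) balances the fluctuations, and the nominal balance is included in $\mathcal X$. Under the DC approximation, flows, outputs, ramps, deployed reserves and the states of linear storage models are affine in the controls and fluctuations. Each two-sided limit on one of them gives two rows of (1c).

Let $Z(\epsilon)$ be the set of pairs $(x,K)$ satisfying (1b) and (1c). The property of feedback that we use is

$$
K\in\mathcal K,\ B\in\mathcal T\quad\Longrightarrow\quad KB\in\mathcal K. \tag{2}
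$$

Also, the inverse of an invertible matrix in $\mathcal T$ lies in $\mathcal T$.

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\operatorname{sym}B=(B+B^\top)/2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $e$ is the vector of ones. For $p>0$, let $\|X\|_p=(\sum_j s_j(X)^p)^{1/p}$, where $s_1\ge s_2\ge\cdots$ are the singular values. We use the Hölder inequalities

$$
|\langle X,Y\rangle|\le\|X\|_4\|Y\|_{4/3},\qquad \|XY\|_{2/3}\le\|X\|_1\|Y\|_F. \tag{3}
$$

They follow from the scalar Hölder inequality and Horn's inequality $\sum_j s_j(XY)^p\le\sum_j s_j(X)^p s_j(Y)^p$, which holds for every $p>0$ [14, Section 3.3].

## 3 Convex Approximation of the Joint Chance Constraint (1c)

We first replace (1c) by a condition on an ellipsoid. We then show how to optimize the ellipsoid and the policy together.

### 3.1 Approximation by Centered Ellipsoids

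For $\delta>0$, define

$$
Z_E(\delta)=\left\{(x,K):\ \begin{array}{l}\text{(1b) holds, and some }Q\succeq0\text{ with }\operatorname{tr}Q\le\delta\text{ satisfies}\\ b_i(x)\ge0,\quad g_i(K)g_i(K)^\top\preceq b_i(x)^2Q,\quad\forall i\in[m]\end{array}\right\}. \tag{4}
$$

The next result is a form of classical Chebyshev duality [15, 20]. We include a proof for completeness.

**Theorem 1.** *We have $Z_E(\epsilon)\subseteq Z(\epsilon)\subseteq Z_E(\epsilon/(1-\epsilon))$. If $(x,K)\in Z(\epsilon)$ and the polyhedron in (1c) is symmetric about the origin, then $(x,K)\in Z_E(\epsilon)$.*

*Proof.* If $Q$ is as in (4), all limits hold whenever $\boldsymbol\xi^\top Q\boldsymbol\xi\le1$. Markov's inequality gives the first inclusion.

Let $(x,K)\in Z(\epsilon)$, put $\delta=\epsilon/(1-\epsilon)$, and let $\mathcal V$ be the set of points that violate some limit. If $\mathcal V$ is empty, take $Q=0$. Otherwise we claim that no finitely supported distribution $\nu$ on $\mathcal V$ has a second moment matrix $G\prec I/\delta$.

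Suppose that one does, and let $\mu$ be its mean. Choose $p\in(\epsilon,1)$ with $\frac p{1-p}G\prec I$. Mix $\nu$, with weight $p$, and a Gaussian with mean $-\frac p{1-p}\mu$ and covariance $\Sigma_0$. The mixture has mean zero and second moment

$$
pG+\frac{p^2}{1-p}\mu\mu^\top+(1-p)\Sigma_0 .
$$

Since $\mu\mu^\top\preceq G$, the first two terms sum to at most $\frac p{1-p}G\prec I$. Some $\Sigma_0\succ0$ therefore puts the mixture in $\mathcal P$. Its violation probability is at least $p>\epsilon$, which proves the claim.

Separate $\operatorname{conv}\{zz^\top:z\in\mathcal V\}$ from the open convex set $\{G:G\prec I/\delta\}$. This gives a symmetric $Q\ne0$ with

$$
z^\top Qz\ge\sup_{G\prec I/\delta}\langle Q,G\rangle,\qquad\forall z\in\mathcal V.
$$

The supremum is finite, so $Q\succeq0$ and the supremum equals $\operatorname{tr}Q/\delta$. Normalize $\operatorname{tr}Q=\delta$. Then every $z$ with $z^\top Qz<1$ satisfies all limits. Taking $z=0$ gives $b_i(x)\ge0$. Scaling $\pm z$ gives $|g_i(K)^\top z|\le b_i(x)\sqrt{z^\top Qz}$ for all $z$, which is (4).

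In the symmetric case we can symmetrize $\nu$ without changing $G$. Then $\mu=0$, only $pG\prec I$ is needed, and the argument works with $\delta=\epsilon$. $\square$

### 3.2 Conic Formulation

The set $Z_E(\delta)$ is not convex in general, because of the products $b_i(x)^2Q$. Consider instead the following convex system in $(x,Y,B,M)$, with $M$ symmetric:

$$
\begin{aligned}
& Y\in\mathcal K,\quad B\in\mathcal T,\quad DY=FB, && \text{(5a)}\\
& \|Y^\top w_i+B^\top a_i\|\le b_i(x),\quad\forall i\in[m], && \text{(5b)}\\
& \begin{bmatrix}\operatorname{sym}B& I\\ I& M\end{bmatrix}\succeq0,\qquad\|M\|_F\le\sqrt\epsilon . && \text{(5c)}
\end{aligned}
$$

It has $m+1$ second order cone constraints and one matrix inequality of order $2n$. Our main result is as follows.

**Theorem 2.** *In every solution of (5), $B$ is invertible. Let*

$$
Z_C(\epsilon)=\{(x,YB^{-1}):(x,Y,B,M)\text{ satisfies (5)}\}
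$$

*and $\Gamma=\min\{L,48/5\}$. Then $Z_E(\delta)\subseteq Z_C(\epsilon)\subseteq Z_E(\epsilon)$ for all $0<\delta<\epsilon/\Gamma$. Consequently,*

$$
Z(\epsilon')\subseteq Z_C(\epsilon)\subseteq Z(\epsilon)\qquad\text{whenever}\quad0<\epsilon'<\frac{\epsilon}{\Gamma+\epsilon}. \tag{6}
$$

*In particular, $Z(\epsilon/10)\subseteq Z_C(\epsilon)\subseteq Z(\epsilon)$ for all $\epsilon<0.4$.*

*Proof.* We begin with $Z_C(\epsilon)\subseteq Z_E(\epsilon)$. Constraint (5c) implies $\operatorname{sym}B\succ0$ and $M\succeq(\operatorname{sym}B)^{-1}$. Let $\lambda_1\ge\dots\ge\lambda_n>0$ be the eigenvalues of $\operatorname{sym}B$. A unit vector $z$ in the span of the first $j$ eigenvectors satisfies $\|Bz\|\ge z^\top Bz\ge\lambda_j$. Hence $s_j(B)\ge\lambda_j$, which is the Fan–Hoffman inequality [9]. Thus $B$ is invertible and

$$
\|B^{-1}\|_F^2\le\operatorname{tr}\big[(\operatorname{sym}B)^{-2}\big]\le\|M\|_F^2\le\epsilon. \tag{7}
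$$

By (2) and (5a), $K=YB^{-1}$ satisfies (1b). Constraint (5b) reads $\|B^\top g_i(K)\|\le b_i(x)$. So (4) holds with $Q=(BB^\top)^{-1}$, whose trace is at most $\epsilon$ by (7).

The other inclusion rests on two lemmas. The first says that changing the entries below the diagonal cannot make a positive semidefinite matrix much smaller in the quasi-norm $\|\cdot\|_{2/3}$. It is related to Matsaev's theorem on Volterra operators [11]. We give a direct proof with an explicit constant.

**Lemma 1.** *If $R\succeq0$ and $N$ is strictly lower triangular, then*

$$
\|R\|_{2/3}^2\le\frac{48}5\,\|R+N\|_{2/3}^2 .
$$

*Proof.* We may assume $\operatorname{tr}R^{2/3}=1$. Put $S=R^{1/2}$ and $P=R^{1/6}$, so that $\langle P,S\rangle=1$ and $\|P^2\|_F=1$. Splitting the singular values evenly, write

$$
R+N=UV^\top,\qquad\|U\|_{4/3}=\|V\|_{4/3}=\|R+N\|_{2/3}^{1/2}.
$$

*Step 1: a chain of subspaces.* Define the $n\times2n$ matrices $A_+=[S,\ U]$ and $A_-=[S,\ -V]$. Let $\mathcal H_t\subseteq\mathbb R^{2n}$ be the span of the first $t$ rows of $A_+$. The matrix $A_+A_-^\top=-N$ has zero $(s,t)$ entry whenever $s\le t$. Therefore row $t$ of $A_-$ lies in $\mathcal H_t^\perp$.

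For each $t$, reflect row $t$ of $[P,\ 0]$ in $\mathcal H_t$: keep its component in $\mathcal H_t$ and negate its component in $\mathcal H_t^\perp$. Call the resulting matrix $[W,\ J]$, and put

$$
P_+=[P+W,\ J],\qquad P_-=[P-W,\ -J].
$$

Row $t$ of $P_+$ lies in $\mathcal H_t$, and row $t$ of $P_-$ lies in $\mathcal H_t^\perp$.

*Step 2: reduction to a bound on $J$.* Summing inner products row by row gives $\langle P_+,A_-\rangle=\langle P_-,A_+\rangle=0$. That is,

$$
\langle P+W,S\rangle=\langle J,V\rangle,\qquad\langle P-W,S\rangle=\langle J,U\rangle .
$$

Adding these equations and using (3),

$$
2=\langle J,U+V\rangle\le2\|J\|_4\,\|R+N\|_{2/3}^{1/2}.
$$

It therefore suffices to prove $\|J\|_4^4\le48/5$.

*Step 3: the bound on $J$.* Set

$$
X_0=P^2,\quad X_1=WW^\top,\quad X_2=JJ^\top,\qquad\beta=\|X_1\|_F,\quad\tau=\langle X_1,X_2\rangle\ge0 .
$$

Note that $\|X_0\|_F=1$ and $\|X_2\|_F^2=\|J\|_4^4$. Because $\mathcal H_s\subseteq\mathcal H_t$ for $s\le t$, the matrix

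$$
P_+P_-^\top=(X_0-X_1-X_2)+(WP-PW^\top)
$$

is strictly lower triangular. Its symmetric and skew-symmetric parts, shown in the two brackets, thus have equal Frobenius norms. Hence

$$
\|X_0-X_1-X_2\|_F^2=2\langle W^\top W,P^2\rangle-2\operatorname{tr}\big[(PW)^2\big]\le2\beta+2\langle X_0,X_1\rangle .
$$

The inequality uses $\|W^\top W\|_F=\beta$ and $|\operatorname{tr}[(PW)^2]|\le\|PW\|_F^2=\langle X_0,X_1\rangle$.

Expand the left side, and then apply $2\langle X_0,X\rangle\le6+\|X\|_F^2/6$ with $X=2X_1+X_2$:

$$
\begin{aligned}
1+\beta^2+\|X_2\|_F^2+2\tau&\le2\beta+2\langle X_0,\,2X_1+X_2\rangle\\
&\le2\beta+6+\tfrac16\big(4\beta^2+4\tau+\|X_2\|_F^2\big).
\end{aligned}
$$

Rearranging gives

$$
\tfrac56\|X_2\|_F^2\le8-\tfrac13(\beta-3)^2-\tfrac43\tau\le8 .
$$

Thus $\|J\|_4^4\le48/5$. $\square$

The second lemma finds, inside any centered ellipsoid, one that (5c) can certify.

**Lemma 2.** *For every $Q\succ0$ there is $B\in\mathcal T$ such that*

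$$
B^\top QB\preceq I,\qquad\operatorname{sym}B\succ0,\qquad\operatorname{tr}\big[(\operatorname{sym}B)^{-2}\big]\le\Gamma\operatorname{tr}Q .
$$

*Proof.* Let $Q_d$ be the block diagonal part of $Q$. Convexity of $z\mapsto z^\top Qz$ gives $Q\preceq LQ_d$. Hence $B=(LQ_d)^{-1/2}$ achieves the constant $L$.

For the constant $48/5$, let $\mathcal B$ be the set of lower triangular matrices with $\|Q^{1/2}B\|\le1$. It is compact, convex and contained in $\mathcal T$. Define $\phi(B)=\operatorname{tr}[(\operatorname{sym}B)^{-2}]$ if $\operatorname{sym}B\succ0$, and $\phi(B)=+\infty$ otherwise. This function is lower semicontinuous, and it is finite at small positive multiples of $I$. It therefore attains a finite minimum $\phi_*>0$ on $\mathcal B$, say at $B_*$.

Put $R=(\operatorname{sym}B_*)^{-3}$. The gradient of $\phi$ at $B_*$ is $-2R$, so optimality gives

$$
\operatorname{tr}(RB)\le\operatorname{tr}(RB_*)=\phi_*,\qquad\forall B\in\mathcal B .
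$$

Thus the linear functional $Q^{1/2}B\mapsto\operatorname{tr}(RB)$, defined for lower triangular $B$, has norm at most $\phi_*$ with respect to the spectral norm. Extend it to all matrices by the Hahn–Banach theorem. Since $\|\cdot\|_1$ is dual to the spectral norm, there is a matrix $\Lambda$ with $\|\Lambda\|_1\le\phi_*$ and

$$
\operatorname{tr}\big[(\Lambda Q^{1/2}-R)B\big]=0\qquad\text{for all lower triangular }B .
$$

This means that $\Lambda Q^{1/2}-R$ is strictly lower triangular. By Lemma 1 and (3),

$$
\phi_*^3=\|R\|_{2/3}^2\le\frac{48}5\|\Lambda Q^{1/2}\|_{2/3}^2\le\frac{48}5\,\phi_*^2\operatorname{tr}Q .
$$

Dividing by $\phi_*^2$ shows that $B_*$ has the required properties. $\square$

To finish the proof of Theorem 2, let $(x,K)\in Z_E(\delta)$ with $\delta<\epsilon/\Gamma$. Adding a multiple of $I$ to the matrix in (4), we may assume that $Q\succ0$ and $\operatorname{tr}Q=\epsilon/\Gamma$. Take $B$ from Lemma 2, and set $Y=KB$ and $M=(\operatorname{sym}B)^{-1}$.

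Then (5a) follows from (1b) and (2), and (5c) follows from Lemma 2. Constraint (5b) holds because $b_i(x)\ge0$ and

$$
B^\top g_i(K)g_i(K)^\top B\preceq b_i(x)^2B^\top QB\preceq b_i(x)^2I .
$$

Hence $(x,K)\in Z_C(\epsilon)$. Finally, $\epsilon'<\epsilon/(\Gamma+\epsilon)$ is equivalent to $\epsilon'/(1-\epsilon')<\epsilon/\Gamma$, so Theorem 1 gives (6). $\square$

The proof of safety uses only $\mathbb E[\boldsymbol\xi\boldsymbol\xi^\top]\preceq I$. Therefore (6) holds for every ambiguity set that contains $\mathcal P$ and obeys this bound. This includes the sets of Delage and Ye [6], after standardizing by their second moment bound.

Theorem 2 leads to the following approximation of problem (1):

$$
v_C(\epsilon)=\inf\big\{f(x)+\epsilon\|CY\|^2:\ x\in\mathcal X,\ \text{(5a)–(5c)}\big\}. \tag{8}
$$

It is a semidefinite program whenever $f$ and $\mathcal X$ are semidefinite representable. Let $v(\epsilon;\lambda)$ denote the value of (1) when the covariance, and hence the variance cost, is multiplied by $\lambda$.

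**Theorem 3.** *Each feasible point of (8) gives a feasible solution $(x,YB^{-1})$ of (1) of no greater cost. Moreover:*

*(a) If $C=0$, then $v(\epsilon)\le v_C(\epsilon)\le v(\epsilon')$ for all $0<\epsilon'<\epsilon/(\Gamma+\epsilon)$.*

*(b) For any $C$, we have $v(\epsilon)\le v_C(\epsilon)\le v(\epsilon;\lambda)$ for all $\lambda>\Gamma(2-\epsilon)/(1-\epsilon)$. If $\epsilon\le0.05$, one may take $\lambda=20$.*

*Proof.* By (7), $\|CYB^{-1}\|_F^2\le\epsilon\|CY\|^2$. Together with Theorem 2, this proves the first statement and (a).

For (b), let $(x,K)$ be feasible when $\boldsymbol\xi$ has covariance $\lambda I$. Theorem 1, applied to $\boldsymbol\xi/\sqrt\lambda$, gives a matrix $Q_0$ as in (4) with $\operatorname{tr}Q_0\le\epsilon/(\lambda(1-\epsilon))$. Put

$$
Q=Q_0+\frac\epsilon\lambda\,\frac{(CK)^\top CK}{\|CK\|_F^2}+tI,
$$

omitting the middle term if $CK=0$. For small $t>0$, the condition on $\lambda$ gives $\Gamma\operatorname{tr}Q\le\epsilon$.

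Construct a solution of (5) from $Q$ as in the proof of Theorem 2. Since $B^\top QB\preceq I$, we have $\epsilon\|CKB\|^2\le\lambda\|CK\|_F^2$. The objective of (8) is therefore at most $f(x)+\lambda\|CK\|_F^2$, which is the cost of $(x,K)$ at covariance $\lambda I$. $\square$

We now specialize to the single-period model of [22]. Assume that $n\ge2$ and $\sigma^2=e^\top\Sigma e>0$. There are two blocks: the observed scalar $\boldsymbol\xi_1=e^\top\boldsymbol\omega/\sigma$ and the unobserved remainder. The gain is $K=[-\sigma\alpha,\ 0]$, where $\alpha$ is the vector of participation factors.

**Corollary 1.** *In this model, restrict (5) to $B=\operatorname{diag}(\sqrt{2/\epsilon},\,B_2)$ and $Y=\sqrt{2/\epsilon}\,K$. The resulting set $Z_P(\epsilon)$ of pairs $(x,K)$ is semidefinite representable, and*

$$
Z(\epsilon')\subseteq Z_P(\epsilon)\subseteq Z(\epsilon)\qquad\text{whenever}\quad0<\epsilon'<\frac\epsilon{2+\epsilon}.
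$$

*Proof.* The restriction is linear and gives $Y=KB$, so $Z_P(\epsilon)\subseteq Z_C(\epsilon)\subseteq Z(\epsilon)$. For $(x,K)\in Z(\epsilon')$, Theorem 1 lets us choose $Q\succ0$ as in (4) with $\operatorname{tr}Q=\epsilon/2$. Let $\theta=2Q_{11}/\epsilon\in(0,1)$. Convexity of $z\mapsto z^\top Qz$ gives

$$
Q\preceq\widehat Q:=\operatorname{diag}\big(Q_{11}/\theta,\ Q_{22}/(1-\theta)\big).
$$

Both blocks of $\widehat Q$ have trace $\epsilon/2$. Hence $B=\widehat Q^{-1/2}$ has the required form, and $(x,KB,B,B^{-1})$ satisfies (5). $\square$

Since $Z_P(\epsilon)$ is convex in the original variables, the expected cost and the constraints $\alpha\ge0$ of [22] can be kept exactly.

Approximate convexity also survives when the covariance is known only to lie in a confidence region.

**Corollary 2.** *Let $\mathcal S$ be a nonempty compact convex set of positive definite matrices. Replace $\mathcal P$ by all distributions with mean zero and covariance in $\mathcal S$, and let $X_{\mathcal S}(\epsilon)$ be the set of $x$ for which some $K$ satisfies (1b) and (1c). Then $\operatorname{conv}X_{\mathcal S}(\epsilon')\subseteq X_{\mathcal S}(\epsilon)$ for all $0<\epsilon'<\epsilon/(\Gamma+\epsilon)$.*

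*Proof.* Fix $x$ in the convex hull, and choose $\bar\epsilon<\epsilon$ with $\epsilon'<\bar\epsilon/(\Gamma+\bar\epsilon)$. Let $\mathcal F$ be the set of pairs $(K,Q)$ satisfying the conditions in (4) other than the trace bound. Since $x$ is fixed, $\mathcal F$ is convex.

For $G\in\mathcal S$, standardize $\boldsymbol\xi$ by the lower triangular Cholesky factor of $G$. This preserves $\mathcal K$. By Theorem 2 and the convexity of (5), $x$ extends to a solution of the standardized system (5) at risk $\bar\epsilon$. Transforming back gives $(K,Q)\in\mathcal F$ with $\langle Q,G\rangle\le\bar\epsilon$. The minimax theorem now yields

$$
\inf_{(K,Q)\in\mathcal F}\ \max_{G\in\mathcal S}\ \langle Q,G\rangle\le\bar\epsilon<\epsilon .
$$

So one pair $(K,Q)$ has $\langle Q,G\rangle\le\epsilon$ for all $G\in\mathcal S$, and Markov's inequality completes the proof. $\square$

### 3.3 Comparison with Other Approximations

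The next example shows that risk splitting has no constant guarantee, even with an optimized split. It also shows that the off-diagonal blocks of $B$ are needed.

**Example 1.** Over $n$ periods, $r$ batteries must together absorb the observed scalar imbalance $\boldsymbol\xi_t$. The final charge deviation of battery $i$ is $h_i^\top\boldsymbol\xi$, where $\sum_ih_i=e$. We require $|h_i^\top\boldsymbol\xi|\le x/r$ jointly for all $i$, and minimize the total capacity $x$.

- *Exact constraint.* The limits imply $|e^\top\boldsymbol\xi|\le x$, so Theorem 1 gives $x^2\ge n/\epsilon$. Equal sharing attains this value.
- *Bonferroni split.* Assign risks $\epsilon_i$ with $\sum_i\epsilon_i\le\epsilon$, and use the exact two-sided constraints of [22]. Then $\|h_i\|\le\sqrt{\epsilon_i}\,x/r$. Summing gives $\sqrt n\le x\sqrt{\epsilon/r}$, so $x^2\ge r\cdot n/\epsilon$.
- *Diagonal $B$, including a ball.* Summing (5b) over the batteries gives $x^2\ge\sum_tB_{tt}^2$, while $\sum_tB_{tt}^{-2}\le\epsilon$. Hence $x^2\ge n\cdot n/\epsilon$.
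- *Formulation (8).* Equal sharing lies in $Z_E(n/x^2)$. By Theorem 2, the optimal value satisfies $x^2\le9.6\cdot n/\epsilon$.

## 4 Limits of Approximation

We first show that, for the general model (1), no polynomial-time method can make the factor arbitrarily close to one unless P = NP. We use the following result [10, Proposition 2.1.2]. Consider 3CNF formulas with $q$ variables, each occurring in exactly five of the $5q/3$ clauses. For some absolute $\delta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\delta_0$ of the clauses.

**Theorem 4.** *There is an absolute constant $\gamma>1$ such that, for every fixed $\epsilon\in(0,1)$, it is NP-hard to distinguish instances of (1) that are feasible at risk $\epsilon/\gamma$ from instances that are infeasible at risk $\epsilon$. This holds even when $L=2$ and $\mathcal X$ is a polytope.*

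*Proof.* Consider first an observed scalar $\eta$, an unobserved scalar $\zeta$, and a control $k\eta$. For $s\ge0$, impose

$$
|k\eta|\le s,\qquad|\eta+\zeta-k\eta|\le1. \tag{9}
$$

Let $\psi(s)$ be the least trace of a matrix $Q$ satisfying the inequalities in (4) for some $k$.

For any vectors $g,h$, the least trace of a matrix that dominates both $gg^\top$ and $hh^\top$ is

$$
\|h\|^2+\operatorname{tr}(gg^\top-hh^\top)_+=\tfrac14\big(\|h+g\|+\|h-g\|\big)^2,
$$

where the subscript denotes the positive part. Substitute $k=sz$, $g=(z,0)$ and $h=(1-sz,1)$. With $\chi(t)=\sqrt{1+t^2}$, we obtain

$$
2\sqrt{\psi(s)}=\min_z\Phi(s,z),\qquad\Phi(s,z)=\chi\big(1+(1-s)z\big)+\chi\big(1-(1+s)z\big).
$$

The function $\Phi$ is strictly convex and coercive in $z$. At $s=0$ its minimizer is $z=0$, and at that point

$$
\Phi_s=\Phi_{ss}=0,\qquad\Phi_{sz}=-2\chi'(1)\ne0,\qquad\Phi_{zz}=2\chi''(1)>0 .
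$$

By the implicit function theorem, $\min_z\Phi$ is smooth near $s=0$. Its first derivative there is zero, and its second derivative is $-\Phi_{sz}^2/\Phi_{zz}<0$. Hence $\psi$ is strictly concave on $[0,s_0]$ for some rational $s_0>0$.

Define $\Psi(t)=\psi(s_0t)+\psi(s_0(1-t))$ on $[0,1]$. This function is strictly concave and symmetric about $1/2$. Thus $\Psi\ge\Psi(0)=\Psi(1)>0$ on $[0,1]$, and $\Psi\ge\Psi(1/3)>\Psi(0)$ on $[1/3,2/3]$.

Given a formula, assign the values $x_j$ and $1-x_j$ to the two literals of variable $j$. Let $\mathcal X$ consist of the points $x\in[0,1]^q$ for which the literal values in every clause sum to at least one. For each $j$, create two copies of (9) on new coordinates, with $s=s_0x_j$ and $s=s_0(1-x_j)$. Multiply all right-hand sides by a rational $\rho>0$. Every control observes all the $\eta$ coordinates and none of the $\zeta$ coordinates, so $L=2$.

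The limits are symmetric, so Theorem 1 is exact. We claim that $x$ admits a feasible gain at risk $p\in(0,1)$ if and only if

$$
\sum_{j=1}^q\Psi(x_j)\le\rho^2p. \tag{10}
$$

For necessity, restrict the inequalities in (4) to the $2\times2$ principal block of each copy and add the traces. For sufficiency, let each control use only its own $\eta$, and take $Q$ block diagonal.

If the formula is satisfiable, a binary point of $\mathcal X$ makes the left side of (10) equal to $q\Psi(0)$.

In the other case, take any $x\in\mathcal X$ and round it to a nearest binary point. Every clause has a literal of value at least $1/3$. A clause violated after rounding must therefore contain a variable with value in $[1/3,2/3]$. At least $5\delta_0q/3$ clauses are violated, so there are at least $\delta_0q/3$ such variables. The left side of (10) is then at least $\gamma^2q\Psi(0)$, where

$$
\gamma^2=1+\frac{\delta_0}3\cdot\frac{\Psi(1/3)-\Psi(0)}{\Psi(0)}>1 .
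$$

Choose $\rho$ with $\epsilon/\gamma^2<q\Psi(0)/\rho^2\le\epsilon/\gamma$. This takes polynomial time, since only $q$ depends on the formula. By (10), the instance is feasible at risk $\epsilon/\gamma$ in the first case and infeasible at risk $\epsilon$ in the second. $\square$

The next example shows why arbitrary side constraints on the gains must be excluded.

**Example 2.** Allow the constraint $K=\operatorname{diag}(x)$, and impose $|x_j\boldsymbol\xi_j|\le\rho x_j$ jointly for all $j$. By Theorem 1, a point $x\ge0$ is feasible at risk $\epsilon$ exactly when it has at most $\rho^2\epsilon$ nonzero entries. Add the constraints $\sum_{j\in A}x_j\ge1$ for the sets $A$ in a given family. For large $\rho$, the least achievable risk is then proportional to the size of a smallest hitting set. That size is NP-hard to approximate within any constant factor [7].

## 5 Conclusion

For linear systems with additive uncertainty and unrestricted causal affine feedback, the joint chance constraint with known mean and covariance has a conic approximation whose loss is an absolute constant. This covers multi-period DC OPF with any number of lines, renewable sources and periods. The approximation is not exact, and Theorem 4 shows that some loss is necessary for general linear systems unless P = NP.

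We have not determined the best constant, and we report no computational experiments. Our guarantees compare affine policies with one another. It would be useful to obtain similar guarantees for decentralized controllers, whose measurements are not nested, and for several joint constraints that share one policy.
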